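# Pure Nash Equilibria: A Directed-Width Characterization for Unambiguous Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Payoff dependence in a graphical game is directed. Yet Jiang and Safari showed that the complexity of pure Nash equilibria is governed by undirected treewidth, once unobserved players are removed. We show that this changes when subgames have few equilibria. Call a game *unambiguous* if, however the actions of some players are fixed, the remaining players have at most one pure equilibrium.

Assume that the clique problem has no randomized fixed-parameter algorithm. Let $C$ be a recursively enumerable class of digraphs in which each player observes boundedly many others. We prove that equilibrium existence for unambiguous games on $C$ is decidable in polynomial time if and only if $C$ has bounded cop number in the directed cops and visible robber game. This is the game whose monotone version defines DAG-width. On the tractable classes, all pure equilibria of an arbitrary game can be listed in time polynomial in its size and linear in the largest number of equilibria of a subgame. The hardness proof combines a new obstruction theorem for the cop number with a linear network code.

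## 1. Introduction

A graphical game [11] describes a game with many players by a digraph and one small payoff table per player. An arc from $v$ to $u$ means that $v$ *observes* $u$: the payoff of $v$ may depend on the action of $u$. Deciding whether there is a pure-strategy Nash equilibrium (PSNE) is NP-complete [5]. It takes polynomial time when degree and treewidth are bounded [3, 5].

Jiang and Safari [7] asked which classes of digraphs make the problem easy. In particular, they asked whether a measure such as directed treewidth [8] or DAG-width [1] describes them better than treewidth does. Their answer, derived from Grohe's theorem on homomorphisms [6], was negative. If FPT $\ne$ W[1], a recursively enumerable class with bounded neighborhoods is tractable exactly when repeated deletion of unobserved players leaves bounded treewidth. The recent work of Lampis and Lu [13] likewise sets directed measures aside as unhelpful for this problem.

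This is at odds with the natural way to solve a directed system, which is to cut its feedback loops, guess the actions on the cut, and propagate. That method fails because a group of players can have a great many equilibria against the same outside behavior. Many games do not have this feature. Games with unique best responses and only negative feedback have at most one equilibrium per subgame (Example 2). With i.i.d. continuous payoffs, each subgame has one equilibrium in expectation.

We therefore ask on which digraphs an abundance of subgame equilibria is the *only* source of difficulty. Let $\mu(\Gamma)$ be the largest number of PSNE in a subgame of $\Gamma$. Our results are as follows.

1. If $\kappa$ cops can catch a visible robber on the digraph, then all PSNE can be listed in time $\mu(\Gamma)\,|\Gamma|^{O(\kappa)}$. This covers every class of bounded DAG-width.
2. On every recursively enumerable class of bounded out-degree and unbounded cop number, deciding existence is as hard as the parameterized unique clique problem, even when $\mu(\Gamma)=1$. So, unless the clique problem has a randomized fixed-parameter algorithm, the cop number is the exact boundary among recursively enumerable classes of bounded out-degree. Some of the hard classes have directed treewidth one.
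3. A class of digraphs has unbounded cop number if and only if it contains *groves* of unbounded order. A grove is a family of disjoint out-trees, each joined to the set of roots by many disjoint paths.

We know of no earlier characterization in the style of Grohe whose boundary is a directed width measure of this kind.

The usual hardness proof fails here for two reasons. First, the directed grid theorem [10] says nothing about classes of bounded directed treewidth. Groves take the place of grids. Second, the usual reductions store a guessed value by copying it among neighboring players. A cycle of copying players is already a subgame with one equilibrium per value. We instead spread the whole guess over a grove by a generic linear code. Whenever two equilibria of a subgame differ, the subgame turns out to contain enough intact tests to verify two different cliques.

Several ingredients have precedents. The closest earlier algorithm we know is Tamaki's use of directed path decompositions for Boolean networks [17]. Generic coefficients along disjoint paths come from the theory of gammoids [14] and from network coding [12]. Havens come from Seymour and Thomas [16]. Our failure counters are a variant of those of Jiang and Safari [7].

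## 2. Preliminaries

### 2.1 Graphical Games

Digraphs are finite and loopless. Paths are directed and may consist of a single vertex, and "disjoint" means vertex-disjoint. An *out-tree* is a rooted tree whose arcs point away from the root. We write $N(v)$ for the set of out-neighbors of $v$, and $\partial S=N(S)\setminus S$.

A *graphical game* $\Gamma$ consists of a digraph $G=(V,E)$ on $n$ players, a set of $m$ actions, and a payoff table for each player $v$, indexed by the actions of $\{v\}\cup N(v)$. Its encoding length is $|\Gamma|$. Our arcs are reversed relative to [7], so bounded in-degree there is bounded out-degree here.

### 2.2 Pure Nash Equilibria and Subgames

A PSNE is an action profile in which every player plays a best response. A *subgame* is obtained by choosing $S\subseteq V$ and fixing arbitrary actions for the players outside $S$.

**Definition 1.** The *multiplicity* $\mu(\Gamma)$ is the largest number of PSNE of a subgame of $\Gamma$. The empty subgame has one PSNE, so $\mu(\Gamma)\ge1$. The game is *unambiguous* if $\mu(\Gamma)=1$.

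Let $\mathrm{Eq}(S)$ be the set of assignments of actions to $S\cup\partial S$ in which every player of $S$ plays a best response. Then
$$|\mathrm{Eq}(S)|\le\mu(\Gamma)\,m^{|\partial S|}.$$

**Example 2.** Let actions be linearly ordered and best responses unique. Suppose each arc $(v,u)$ is *positive* or *negative*, meaning that the best response of $v$ is nondecreasing or nonincreasing in the action of $u$. If every cycle has an odd number of negative arcs, the game is unambiguous.

Indeed, if two equilibria of a subgame differ at $v$, they differ at some $u\in N(v)$, in the same direction if $(v,u)$ is positive and in the opposite direction if it is negative. Following such arcs closes a cycle with an even number of negative arcs. This is a form of Thomas's rule; see [15].

For a class $C$ of digraphs, U-PURE-GG$(C)$ is the following promise problem: given an unambiguous game on a digraph in $C$, decide whether it has a PSNE.

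### 2.3 Cops and Robber

A position of the game with $\kappa$ cops is a pair $(X,v)$ with $X\subseteq V$, $|X|\le\kappa$ and $v\notin X$. The cops announce a set $X'$ with $|X'|\le\kappa$. The robber then follows a path in $G-(X\cap X')$ from $v$ to some $v'\notin X'$, and play continues from $(X',v')$. If he has no such path, he is caught.

The *cop number* $\mathrm{cop}(G)$ is the least $\kappa$ for which the cops can force a capture from every position $(\emptyset,v)$.

DAG-width is the corresponding number for monotone cop strategies [1], so it is at least $\mathrm{cop}(G)$. See [9] for the comparison between the two; we do not need it. On symmetric digraphs the cop number is the treewidth plus one [16].

### 2.4 Parameterized Complexity Theory

We use the standard notions of fixed-parameter tractability (FPT) and fpt-reduction [2]. Reductions between promise problems must preserve the promise. The parameter of U-PURE-GG is $n$.

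An instance of CLIQUE, in its multicolored form, consists of integers $k,M\ge2$ and relations $E_{ij}\subseteq[M]^2$ for $1\le i<j\le k$, where $[M]=\{1,\dots,M\}$. A *solution* is an $x\in[M]^k$ with $(x_i,x_j)\in E_{ij}$ for all $i<j$. With parameter $k$, deciding whether there is a solution is W[1]-complete [2]. UNIQUE-CLIQUE is the same problem under the promise that there is at most one solution.

The next lemma is a standard isolation argument [4, 18].

**Lemma 3.** *If UNIQUE-CLIQUE is FPT, then CLIQUE has a randomized FPT algorithm.*

*Proof.* Let $\lambda=\lceil\log_2M\rceil+1$. For each $i$, choose $p_i$ uniformly from $2^{-1},\dots,2^{-\lambda}$ and keep each possible value of $x_i$ independently with probability $p_i$.

For any set of $a\ge1$ values, some choice of $p_i$ has $1/4\le ap_i\le1/2$. So exactly one of these values survives with probability at least $3/(16\lambda)$. Apply this for $i=1,\dots,k$ to the values that extend the prefix isolated so far to a solution of the original instance. A solvable instance retains exactly one solution with probability at least $(3/(16\lambda))^k$, and an unsolvable one stays unsolvable.

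Repeat $O((16\lambda/3)^k)\le f(k)M$ times, running the assumed algorithm with a clock. ∎

## 3. Main Result

### 3.1 Digraphs with large cop number

Large treewidth does not force large cop number. Direct a square grid rightwards and downwards, and add an arc from its last corner to its first. These digraphs are strongly connected and have unbounded treewidth, so they are hard for unrestricted games [7]. But two cops win: one occupies the first corner, and the other keeps landing on the robber.

The following structure does force large cop number, and it is the only obstruction.

**Definition 4.** A *grove of order $K$* in a digraph $H$ is a nonempty family of disjoint out-trees in $H$, with set of roots $Z$, such that for each tree $T$ of the family there are $K$ disjoint paths in $H$ from $V(T)$ to $Z$.

The paths may run through any of the trees, and paths belonging to different trees may overlap.

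**Theorem 5.** *There is a function $s$ with the following property. If $\mathrm{cop}(G)>s(K)$, then some strongly connected induced subgraph of $G$ has a grove of order $K$ with at most $s(K)$ trees. Conversely, if $G$ has a grove of order $2\kappa+1$, then $\mathrm{cop}(G)>\kappa$.*

The first part is proved in Appendix A. For the converse, the robber always stands at the root of a tree containing no cop. When $X'$ is announced, at most $\kappa$ of that tree's $2\kappa+1$ paths meet $X'$, and at most $\kappa$ end at the root of a tree that meets $X'$. He runs down his tree and along a remaining path.

**Example 6** (adapted from [1]). Take a complete binary out-tree of depth $K$. Extend each leaf by a path of $K$ new vertices, and give the $i$-th new vertex an arc to the leaf's ancestor at depth $i-1$. All out-degrees are at most two.

The leaves, with their attached paths, form a grove of order $K$. From the $i$-th new vertex, go to the corresponding ancestor and descend through its other child to a leaf.

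The directed treewidth is one. In the spanning out-tree, the descendants of a vertex can be entered only from its parent. So singleton bags, with the parent as guard, form an arboreal decomposition [8] of width one.

### 3.2 Main Theorems

**Theorem 7.** *Assume that UNIQUE-CLIQUE is not FPT. Let $C$ be a recursively enumerable class of digraphs of bounded out-degree. The following are equivalent.*

1. *All PSNE of any game $\Gamma$ on a digraph in $C$ can be listed in time $\mu(\Gamma)\,|\Gamma|^{O(1)}$.*
2. *U-PURE-GG$(C)$ can be solved in polynomial time.*
3. *U-PURE-GG$(C)$ is FPT.*
4. *$C$ has bounded cop number.*

By Lemma 3, the assumption holds unless CLIQUE has a randomized FPT algorithm. The implications $1\Rightarrow2\Rightarrow3$ are immediate, and $4\Rightarrow1$ is proved in Section 3.3. The implication $3\Rightarrow4$ follows from the next theorem, which needs no complexity assumption. It also shows that the assumption of Theorem 7 cannot be weakened.

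**Theorem 8.** *Let $C$ be a recursively enumerable class of digraphs with bounded out-degree and unbounded cop number. Then U-PURE-GG$(C)$ and UNIQUE-CLIQUE are equivalent under fpt-reductions.*

We prove it in Sections 3.4 and 3.5.

**Corollary 9.** *Assume that UNIQUE-CLIQUE is not FPT.*

- *(a) U-PURE-GG is not FPT on digraphs of out-degree at most two and directed treewidth one.*
- *(b) On a recursively enumerable class of symmetric digraphs of bounded degree, U-PURE-GG is in polynomial time if and only if the treewidth is bounded.*
- *(c) For $C$ as in Theorem 7, the PSNE of an unambiguous game that is promised to have one can be found in polynomial time if and only if $C$ has bounded cop number.*

*Proof.* Part (a) follows from Example 6, and part (b) from [16]. For (c), a search algorithm gives a decision algorithm: run it with a clock and verify its output. ∎

### 3.3 Proof of Tractability Result

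**Lemma 10.** *If $\mathrm{cop}(G)\le\kappa$, all PSNE of a game $\Gamma$ on $G$ can be listed in time $\mu(\Gamma)\,|\Gamma|^{O(\kappa)}$.*

*Proof.* A *table for $S$* is a subset of $\mathrm{Eq}(S)$ that contains the restriction of every PSNE of $\Gamma$. A table for $V$ is therefore exactly the set of PSNE. We use three operations.

- The table $\mathrm{Eq}(\{v\})$ is read from the input.
- Restricting the rows of a table for $S$ gives a table for any subset of $S$.
- Combining all compatible pairs of rows from tables for $S$ and $S'$ gives a table for $S\cup S'$. We call this a *join*.

With sorting, each operation takes time $|\Gamma|^{O(1)}$ per input or output row.

Solve the game with $\kappa$ cops by backward induction, in time $n^{O(\kappa)}$. Let $R(X,v)$ be the set of vertices reachable from $v$ in $G-X$. Note that $\partial R(X,v)\subseteq X$. We compute a table for $R(X,v)$ for every position won by the cops, in increasing order of the number of rounds they need.

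Let $R=R(X,v)$, and let $X'$ be an optimal announcement. Every $u\in R\setminus X'$ is a legal reply, so we already have a table for $R(X',u)$. Join these tables one at a time, starting from the one-row table for $\emptyset$. Each partial union has its boundary in $X'$. Restrict the result to $R\setminus X'$, and then join the tables of the players in $R\cap X'$ one at a time. These last sets have their boundaries in $X\cup X'$. We obtain a table for $R$.

Finally, join the tables for the sets $R(\emptyset,v)$. All unions of these sets have empty boundary.

We performed $n^{O(\kappa)}$ operations. Each set involved is a singleton or has a boundary of size at most $2\kappa$. So each table has at most $\max\{|\Gamma|,\mu(\Gamma)m^{2\kappa}\}$ rows. ∎

The algorithm need not know $\mu(\Gamma)$, and the sets it uses depend only on $G$. For i.i.d. continuous payoffs, $\mathbb E\,|\mathrm{Eq}(S)|=m^{|\partial S|}$. Hence for fixed $\kappa$ it also runs in expected polynomial time on such games.

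### 3.4 Hardness: a linear code on a grove

The reduction behind Theorem 8 is the following.

**Lemma 11.** *Let $k\ge2$, $r=k+k^2$ and $K=rk^3(\Delta r+1)+1$. Let $G$ have out-degree at most $\Delta$, and let $H$ be a strongly connected induced subgraph of $G$ with a grove of order $K$. From a CLIQUE instance with parameter $k$ one can construct, in time $f(G,k)M^{O(\Delta)}$ with $f$ computable, a game $\Gamma$ on $G$ such that:*

- *$\Gamma$ has a PSNE if and only if the instance has a solution;*
- *if the instance has at most one solution, then $\Gamma$ is unambiguous.*

Fix these data until the lemma is proved. Neighborhoods are now taken in $H$, and $Z$ is the set of roots.

**Tests.** Give $\mathbb Q^r$ the coordinates $w_i$ and $w_{hi}$ for $h,i\in[k]$. Encode $x\in[M]^k$ as the vector $\mathrm{enc}(x)$ with $w_i=x_i$ and $w_{hi}=x_hx_i$. A *test* is a triple $t=(h,i,j)\in[k]^3$ with $i<j$. Put
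$$\pi_t(w)=(w_h,w_i,w_j,w_{hh},w_{hi},w_{hj}),$$
$$P_t=\{(a_1,a_2,a_3,a_1^2,a_1a_2,a_1a_3): a_1\in[M],\ (a_2,a_3)\in E_{ij}\}.$$

If $x$ is a solution, then $\pi_t(\mathrm{enc}(x))\in P_t$ for all $t$. Conversely, if $\pi_t(d)\in P_t$ for all $t$, then $(d_1,\dots,d_k)$ is a solution. The quadratic coordinates let us recover solutions from differences as well.

**Lemma 12.** *Let $0\neq d\in\mathbb Q^r$. If $\pi_t(d)$ is a difference of two elements of $P_t$ for every test $t$, then the instance has two distinct solutions.*

*Proof.* For each test, let $(a_1,a_2,a_3)$ and $(a_1',a_2',a_3')$ define the two elements. If $d_1=\dots=d_k=0$, these triples coincide for every test, which gives $d=0$. So we can fix an $h$ with $d_h\ne0$.

In each test $(h,i,j)$, the equations $a_1-a_1'=d_h$ and $a_1^2-a_1'^2=d_{hh}$ determine $a_1$ and $a_1'$, independently of $i$ and $j$. Since $a_1\ne a_1'$, for each $i\in[k]$ the system
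$$x_i-x_i'=d_i,\qquad a_1x_i-a_1'x_i'=d_{hi}$$
has a unique solution $(x_i,x_i')$. In the test $(h,i,j)$ we must then have $(a_2,a_3)=(x_i,x_j)$ and $(a_2',a_3')=(x_i',x_j')$. Thus $x$ and $x'$ are solutions, and $x_h\ne x_h'$. ∎

**Terminals and testers.** For each tree $T$, fix $K$ disjoint paths from $V(T)$ to $Z$, each stopped at its first root. Their starting vertices, other than the root of $T$, are the *terminals* of $T$.

Choose a lowest vertex of $T$ whose subtree contains at least $r+1$ terminals, and cut this subtree off. It contains at most $\Delta r+1$ terminals, so by the choice of $K$ we can do this $rk^3$ times. In each subtree cut off, designate $r$ terminals other than its top vertex. The union of the paths from the top to these terminals is a *tester*.

The testers are disjoint. In every tree, assign $r$ testers to each test, and discard the rest. The trees themselves are left unchanged.

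**The code.** Each $v\in V(H)\setminus Z$ owns a variable $b_v$, and each vertex $v$ of a tree owns a variable $g_v$. For a root $z$, the symbol $b_z$ is another name for $g_z$. Each variable has one equation:
$$b_v=\sum_{u\in N(v)}\beta_{vu}\,b_u\qquad(v\notin Z),\tag{1}$$
$$g_v=\sum_{u\text{ child of }v}(g_u+\alpha_u b_u)\qquad(v\text{ in a tree}).\tag{2}$$
Here $\alpha_u=0$ unless $u$ is a terminal. Equations (1) broadcast mixtures of the root values. Equations (2) recompute each root value from the terminals of its tree.

**Lemma 13.** *One can compute rational coefficients $\alpha,\beta$ and linear forms $\ell_v:\mathbb Q^r\to\mathbb Q$, for $v\in V(H)$, with these properties.*

- *(a) Any $r$ terminals of the same tree have linearly independent forms.*
- *(b) For every $w\in\mathbb Q^r$, the values $b_v=\ell_v(w)$ extend to a solution of (1) and (2).*
- *(c) Let $\delta\neq0$ be a rational assignment to the variables that satisfies the equation of every variable on which it is nonzero. Then there are a tree $T$ and a vector $d\ne0$ such that each terminal $\tau$ of $T$ with $\ell_\tau(d)\ne0$ satisfies $\delta(b_\tau)=\ell_\tau(d)$, and has $\delta(g_v)\ne0$ at all its proper ancestors $v$.*

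The proof is in Appendix B. Property (c) is what controls all subgames at once, since it asks nothing of the equations outside the support of $\delta$.

Consider a tester for $t$. By (a), there are vectors $\gamma_\tau\in\mathbb Q^6$, one for each designated terminal, with $\sum_\tau\gamma_\tau\ell_\tau(w)=\pi_t(w)$ for all $w$. Put $\gamma_u=0$ at its other vertices. Each vertex $v$ of the tester owns a further variable $q_v\in\mathbb Q^6$, with equation
$$q_v=\sum_{u\text{ child of }v\text{ in the tester}}(q_u+\gamma_u b_u).\tag{3}$$

**Lemma 14.** *Let $S\subseteq V(H)$. Let $\delta\ne0$ be a rational assignment to all variables that vanishes outside $S$ and satisfies (1)–(3) at the vertices of $S$. Then there is a vector $d\ne0$ such that, for every test $t$, some tester for $t$ lies inside $S$ and has $\delta(q_{\mathrm{top}})=\pi_t(d)$.*

*Proof.* If $\delta$ vanished on all variables $b_v$ and $g_v$, then (3) would make it vanish on every $q_v$, by induction from the leaves. So Lemma 13(c) applies and gives $T$ and $d$.

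By Lemma 13(a), at most $r-1$ terminals of $T$ have $\ell_\tau(d)=0$. One of the $r$ testers for $t$ in $T$ contains none of them. Its designated terminals have $\delta(b_\tau)=\ell_\tau(d)\ne0$. Its other vertices are proper ancestors of these terminals, so they have $\delta(g_v)\ne0$. Hence the tester lies in $S$. Summing (3) over it gives
$$\delta(q_{\mathrm{top}})=\sum_\tau\gamma_\tau\ell_\tau(d)=\pi_t(d).\qquad∎$$

### 3.5 Hardness: the game

*Proof of Lemma 11.* For $w\in\mathbb Q^r$, Lemma 13(b) and equations (3) give a solution of (1)–(3). Its entries are rational linear forms in $w$ that do not depend on $M$ or on the relations $E_{ij}$. So we can compute an integer $L$, depending only on $G$ and $k$, such that for $w=\mathrm{enc}(x)$ with $x\in[M]^k$ all entries lie in
$$F=\{i/L: i\in\mathbb Z,\ |i|\le L^2M^2\}.$$

The actions are the *messages*, which are the elements of $F^8$, and the *failure actions* $\bot_i$ for $i\in\mathbb Z_{n+1}$. A player's message lists values for her variables, which take up at most eight entries. A player *fails* if she plays a failure action.

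Each player receives payoff 1 for one prescribed action and 0 for all others. Outside $H$, the prescribed action is always $\bot_0$. Fix an order on $V$. The prescribed action of $v\in V(H)$ depends only on her out-neighbors in $H$, as follows.

1. If one of them fails, let $\bot_i$ be the action of the first one that does. Prescribe $\bot_{i+1}$.
2. Otherwise, evaluate the right-hand sides of her equations on their messages. If some value lies outside $F$, prescribe $\bot_0$. If $v$ is the top of a tester for $t$ and $q_v\notin P_t$, also prescribe $\bot_0$. In all other cases, prescribe the message with the computed values, padded with zeros.

There are $(2L^2M^2+1)^8+n+1$ actions, so the tables can be written within the stated time.

*Failures.* Let $S\subseteq V(H)$ induce a strongly connected subgraph with at least two vertices, and suppose all players of $S$ play best responses. If one of them fails, then all of them fail, by rule 1. Each of them then has a failing out-neighbor and follows rule 1.

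Let each player of $S$ *point* to her first failing out-neighbor. The pointers cannot form a cycle in $S$, because the length of such a cycle would be a multiple of $n+1$. So every chain of pointers leaves $S$. This has two consequences.

- (F1) If no player of $\partial S$ fails, then no player of $S$ fails.
- (F2) If some player of $\partial S$ fails, then all players of $S$ fail, and their actions are determined by the actions on $\partial S$.

*A solution gives a PSNE.* Let $x$ be a solution. Let the players of $H$ play the solution of (1)–(3) that belongs to $w=\mathrm{enc}(x)$, and let the others play $\bot_0$. All values lie in $F$, and the top of each tester for $t$ holds $\pi_t(w)\in P_t$. So every player plays her prescribed action.

*A PSNE gives a solution.* By (F1) with $S=V(H)$, no player of $H$ fails in a PSNE. The messages therefore satisfy (1)–(3), and the top of each tester for $t$ holds an element of $P_t$. This assignment is nonzero because $0\notin P_t$. Lemma 14 gives a vector $d$ with $\pi_t(d)\in P_t$ for all $t$. So $(d_1,\dots,d_k)$ is a solution.

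*Ambiguity gives two solutions.* Suppose some subgame has two distinct PSNE. The set $D$ of players on which they differ lies in $V(H)$. Let $S$ be a strong component of $H[D]$ with no arc to the rest of $D$. The two profiles agree on $\partial S$. Since best responses are unique, $|S|\ge2$.

By (F2), no player of $\partial S$ fails, as the profiles would otherwise agree on $S$. By (F1), the players of $S$ play messages in both profiles.

Let $\delta$ be the difference of these messages on $S$, and zero elsewhere. It is nonzero, and by linearity it satisfies (1)–(3) at the vertices of $S$. By Lemma 14 there is a vector $d\ne0$ such that each $\pi_t(d)$ is the difference of the two values held at the top of a tester for $t$ inside $S$. Both values lie in $P_t$, by rule 2. Lemma 12 gives two distinct solutions. ∎

*Proof of Theorem 8.* Let $\Delta$ bound the out-degrees in $C$. Given an instance of UNIQUE-CLIQUE, compute $K$ as in Lemma 11. Enumerate $C$ until a digraph $G$ appears that has a strongly connected induced subgraph with a grove of order $K$. By Theorem 5 this search ends, and its running time depends only on $k$. Lemma 11 now gives an fpt-reduction to U-PURE-GG$(C)$.

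For the reverse reduction, introduce one clique variable for each player $v$, ranging over $\mathrm{Eq}(\{v\})$. Allow a pair of values when they agree on their common players. Solutions correspond bijectively to PSNE, and an unambiguous game has at most one PSNE. ∎

## 4. Discussion and Future Work

Theorem 7 and the theorem of Jiang and Safari separate two causes of hardness. Under the hypotheses of Theorem 7, every class is of one of three kinds.

- Repeated deletion of unobserved players leaves bounded treewidth. Then all games on the class are easy.
- That treewidth is unbounded but the cop number is bounded. Then hard games exist, but only because their subgames have superpolynomially many equilibria.
- The cop number is unbounded. Then even unambiguous games are hard.

Our hard games have unique best responses. The results therefore also apply to fixed points of finite automata networks on loopless digraphs, with local functions given by tables.

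Several questions remain. We prove no lower bound for random payoffs. We also do not treat games in which every subgame has *exactly* one equilibrium, where the search problem is total and a different hardness assumption seems necessary. Lemma 10 needs no degree bound, but the hardness proof does. Finally, our function $s$ is doubly exponential. A polynomial bound would be a first step toward sharp lower bounds on the exponent in Lemma 10.

## References

[1] D. Berwanger, A. Dawar, P. Hunter, S. Kreutzer and J. Obdržálek. The DAG-width of directed graphs. *J. Combin. Theory Ser. B* 102, 2012.

[2] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[3] C. Daskalakis and C. Papadimitriou. Computing pure Nash equilibria in graphical games via Markov random fields. *EC*, 2006.

[4] R. Downey, M. Fellows and K. Regan. Parameterized circuit complexity and the W hierarchy. *Theoret. Comput. Sci.* 191, 1998.

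[5] G. Gottlob, G. Greco and F. Scarcello. Pure Nash equilibria: hard and easy games. *J. Artificial Intelligence Res.* 24, 2005.

[6] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.

[7] A. X. Jiang and M. Safari. Pure Nash equilibria: complete characterization of hard and easy graphical games. *AAMAS*, 2010. arXiv:1002.1363.

[8] T. Johnson, N. Robertson, P. Seymour and R. Thomas. Directed tree-width. *J. Combin. Theory Ser. B* 82, 2001.

[9] Ł. Kaiser, S. Kreutzer, R. Rabinovich and S. Siebertz. Directed width measures and monotonicity of directed graph searching. arXiv:1408.4745, 2014.

[10] K. Kawarabayashi and S. Kreutzer. The directed grid theorem. *STOC*, 2015.

[11] M. Kearns, M. Littman and S. Singh. Graphical models for game theory. *UAI*, 2001.

[12] R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Networking* 11, 2003.

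[13] M. Lampis and Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.

[14] J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25, 1972.

[15] A. Richard and J.-P. Comet. Necessary conditions for multistationarity in discrete dynamical systems. *Discrete Appl. Math.* 155, 2007.

[16] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.

[17] H. Tamaki. A directed path-decomposition approach to exactly identifying attractors of Boolean networks. *ISCIT*, 2010.

[18] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

## Appendix A. Proof of Theorem 5

A *haven of order $\kappa$* assigns to each $X\subseteq V$ with $|X|\le\kappa$ a nonempty set $W(X)\subseteq V\setminus X$. Whenever $X\subseteq Y$ and $|Y|\le\kappa$, we require that

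- $W(Y)\subseteq W(X)$, and
- every vertex of $W(X)$ has a path inside $W(X)$ to $W(Y)$.

**Existence of a haven.** Suppose $\mathrm{cop}(G)>\kappa$. Let $W(X)$ be the set of $v$ such that the robber wins from $(X,v)$ against $\kappa$ cops.

A vertex with a path in $G-X$ to $W(X)$ is itself in $W(X)$, because the robber can begin his next move with that path. Now let $X\subseteq Y$. If $v\in W(Y)$ and the cops announce $X$, the robber has a path in $G-X$ to $W(X)$, so $v\in W(X)$. If $v\in W(X)$ and the cops announce $Y$, he has a path in $G-X$ to $W(Y)$, and by the preceding observations this path lies in $W(X)$. Finally $W(\emptyset)\ne\emptyset$, so every $W(Y)$ is nonempty. Thus $W$ is a haven.

**Restriction.** Let $W$ have order $\kappa$ and let $|X_0|\le\kappa$. Let $B$ be a strong component of $G[W(X_0)]$ with no arc to the rest of $W(X_0)$. Call $B$ a *block of $X_0$*. A path inside $W(X_0)$ that starts in $B$ stays in $B$. Hence
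$$W'(X)=B\cap W(X_0\cup X)$$
is a haven of order $\kappa-|X_0|$, and $W'(\emptyset)=B$ is strongly connected.

Fix $K\ge1$. A tree is *heavy* for $W$ if it meets $W(X)$ for every $X$ with $|X|\le K$. Since $W'(X)\subseteq W(X)$, a tree that is heavy for $W'$ is heavy for $W$.

Put $s_1=K+1$ and $s_{j+1}=s_j+s_j(s_j+j)$. The theorem follows, with $s(K)=s_K$, by restricting to a block of $\emptyset$ and applying the next claim with $j=K$.

**Claim.** *Let $1\le j\le K$. Let $W$ be a haven of order at least $s_j$ such that $H=G[W(\emptyset)]$ is strongly connected. Then $H$ has a grove of order $j$ with at most $s_j$ trees, all of them heavy. Moreover, there is a set $Y$ with $|Y|\le s_j$ such that no tree meets $W(Y)$.*

**Base case.** Grow a spanning out-tree of $H$ from a root, one vertex at a time. The spanning tree is heavy. Let $T$ be the first heavy tree obtained, and let $v$ be its last vertex. Then $T-v$ misses $W(X)$ for some $X$ with $|X|\le K$. So $T$ misses $W(X\cup\{v\})$. The one-vertex path at its root makes $\{T\}$ a grove of order 1.

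**Inductive step.** Let $j<K$, and let $W$ have order at least $s_{j+1}$. Take a grove of order $j$ and a set $Y$ from the induction hypothesis. Let $Z$ be the set of roots of this grove; it stays fixed below.

Call one of its trees *deficient* if it does not have $j+1$ disjoint paths to $Z$ in $H$. We treat the deficient trees in turn. For each one we add at most $s_j$ heavy trees, disjoint from all earlier ones. We also add at most $s_j+j$ vertices to $Y$, so that all trees still miss $W(Y)$. Afterwards, the deficient tree and the new trees will each have $j+1$ disjoint paths to the roots. By the definition of $s_{j+1}$, this proves the claim.

*Step 1: the nearest separator.* Let $T$ be deficient. A *separator* is a set meeting every path in $H$ from $V(T)$ to $Z$. By Menger's theorem, the minimum size of a separator is $j$.

For $R\subseteq V(H)\setminus Z$, the set $\sigma(R)=(V(T)\cup N_H(R))\setminus R$ is a separator. Its size
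$$|\sigma(R)|=|V(T)\cup R\cup N_H(R)|-|R|$$
is submodular in $R$, so the minimizers are closed under intersection. Let $R$ be the least minimizer.

If $X$ is a separator of size $j$, let $R_X$ be the set reachable from $V(T)\setminus X$ in $H-X$. Then $\sigma(R_X)\subseteq X$, so $R_X$ is a minimizer. Therefore $|\sigma(R)|=j$, and
$$R\subseteq R_X\quad\text{for every separator }X\text{ of size }j.\tag{4}$$

Each of $j$ disjoint paths from $V(T)$ to $Z$ contains exactly one vertex of $\sigma(R)$. It cannot enter $R$ after that vertex, since it would have to leave through $\sigma(R)$ again. Thus
$$\text{every vertex of }\sigma(R)\text{ has a path to }Z\text{ in }H-R.\tag{5}$$

*Step 2: candidates.* Call $S\subseteq R$ a *candidate* if $H[S]$ has a grove of order $j$ with at most $s_j$ trees such that these trees

- are heavy for $W$,
- are disjoint from all trees chosen so far, and
- miss $W(Y')$ for some $Y'\supseteq Y$ with $|Y'|\le|Y|+j+s_j$.

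We use the following fact twice.

(∗) *Let $|X|\le j$ and $v\in W(X)$. If the set $R'$ reachable from $v$ in $H-X$ lies in $R$, then $R'$ contains a candidate.*

To see this, follow a path inside $W(X)$ from $v$ to $W(X\cup Y)$, and continue to a block $B$ of $X\cup Y$. Then $B\subseteq R'$. Also $B\subseteq W(Y)$, so $B$ avoids the earlier trees. At this point $|Y|\le s_j+(s_j-1)(s_j+j)$, so the haven restricted to $B$ has order at least $s_j$. The induction hypothesis gives a grove in $H[B]$ and a set $Y''$ with $|Y''|\le s_j$. Taking $Y'=X\cup Y\cup Y''$ shows that $B$ is a candidate.

Since $T$ is heavy, it has a vertex $v\in W(\sigma(R))$. This vertex lies in $R$, and so does everything reachable from it in $H-\sigma(R)$. By (∗), candidates exist.

Let $\mathrm{Esc}(S)$ be the set of vertices that have a path to $Z$ in $H-S$. Choose a candidate $S$ that maximizes $|\mathrm{Esc}(S)|$. Add its trees, let $Z'$ be their set of roots, and replace $Y$ by $Y'$ once Steps 3 and 4 are complete.

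*Step 3: $T$ has $j+1$ disjoint paths to $Z\cup Z'$.* Otherwise a set $X$ with $|X|\le j$ meets all such paths. Then $X$ is a separator of size $j$. By (4) we have $Z'\subseteq R\subseteq R_X$, so some path from $T$ to $Z'$ avoids $X$. This is a contradiction.

*Step 4: each new tree $T'$ has $j+1$ disjoint paths to $Z\cup Z'$.* Otherwise a set $X$ with $|X|\le j$ meets all such paths in $H$. There are $j$ disjoint paths from $T'$ to $Z'$ inside $S$. Hence $|X|=j$ and $X\subseteq S\subseteq R$.

As $T'$ is heavy, it has a vertex $v\in W(X)$. Let $R'$ be the set reachable from $v$ in $H-X$. It contains no vertex of $Z$, so
$$\text{every path to }Z\text{ in }H-X\text{ avoids }R'.\tag{6}$$
By (5) and (6), $R'$ avoids $\sigma(R)$. Since $v\in R$, it follows that $R'\subseteq R$. By (∗), there is a candidate $S'\subseteq R'$.

A path to $Z$ that avoids $S$ also avoids $X$, and so by (6) it avoids $S'$. Thus $\mathrm{Esc}(S)\subseteq\mathrm{Esc}(S')$.

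Now take a shortest path from $X$ to $Z$ in the strongly connected digraph $H$, and let $x$ be its first vertex. We have $x\notin R'$. The rest of the path lies in $H-X$, so by (6) it avoids $R'$. Therefore $x\in\mathrm{Esc}(S')$. But $x\in S$, so $x\notin\mathrm{Esc}(S)$. This contradicts the choice of $S$. ∎

## Appendix B. Proof of Lemma 13

**Choosing $\beta$ and the forms.** Treat the $\beta_{vu}$ and the coefficients of the root forms $\ell_z$ as indeterminates. Let $Q$ be the matrix $(\beta_{vu})$ on $V(H)\setminus Z$, with zeros at non-arcs. Every principal minor of $I-Q$ is a nonzero polynomial, since it equals 1 at $\beta=0$. In particular, the equations
$$\ell_v=\sum_{u\in N(v)}\beta_{vu}\ell_u\qquad(v\notin Z)$$
define the remaining forms as rational functions of the indeterminates.

Take $r$ terminals of one tree, together with their disjoint paths to $Z$. Set $\beta=1$ on the arcs of these paths and $\beta=0$ elsewhere. Give the $r$ roots at their ends independent forms. Then $Q$ is nilpotent, and each of the terminals receives the form at the end of its path. So the determinant of these $r$ terminal forms is a nonzero rational function.

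Choose a rational point at which none of these finitely many minors and determinants vanishes. This gives (a), and makes every principal submatrix of $I-Q$ nonsingular.

**Choosing $\alpha$.** Let $\mathcal A$ be the rational affine space of all $\alpha$ that satisfy
$$\sum_{\tau\text{ terminal of }T}\alpha_\tau\ell_\tau=\ell_z$$
for every tree $T$ with root $z$. It is nonempty by (a).

Every $\alpha\in\mathcal A$ gives (b). Put $b_v=\ell_v(w)$ and evaluate (2) from the leaves upward. The value obtained at a root $z$ is $\ell_z(w)$, as required.

Write (1) and (2) as $A(\alpha)\delta=0$, with each row indexed by the variable on its left-hand side. For a set $D$ of variables, let $A_D(\alpha)$ be the corresponding principal submatrix. Its entries are affine in $\alpha$.

For each $D$, pick a largest minor of $A_D$ that is not identically zero on $\mathcal A$. Choose $\alpha\in\mathcal A$ at which none of the picked minors vanishes. Then every $A_D(\alpha)$ has the maximum rank that $A_D$ attains on $\mathcal A$. All these choices can be made by symbolic computation and search.

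We need a standard fact. Suppose that $\operatorname{rank}(A+\lambda A')\le\operatorname{rank}A$ for all rational $\lambda$, and that $y,\delta$ are nonzero vectors with $y^{\mathsf T}A=0$ and $A\delta=0$. Then
$$y^{\mathsf T}A'\delta=0.\tag{7}$$
To prove it, let $\rho=\operatorname{rank}A$. Choose bases in which $A=\operatorname{diag}(I_\rho,0)$ and $y,\delta$ are the $(\rho+1)$-st basis vectors. The leading minor of order $\rho+1$ of $A+\lambda A'$ is $\lambda\,y^{\mathsf T}A'\delta+O(\lambda^2)$, and it vanishes identically.

**Proof of (c).** Let $D$ be the support of $\delta$. By hypothesis, the restriction of $\delta$ to $D$ lies in the kernel of the square matrix $A_D(\alpha)$. So there is a vector $y\ne0$ with $y^{\mathsf T}A_D(\alpha)=0$. Extend $y$ by zero outside $D$.

Let $u$ be a tree vertex with parent $p(u)$. The variable $g_u$ occurs only in its own equation and in that of $g_{p(u)}$. Its column therefore gives
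$$y(g_u)=y(g_{p(u)})\qquad\text{whenever }g_u\in D.\tag{8}$$

Suppose $y(g_z)=0$ at every root $z$. By (8), $y$ would vanish on all variables $g_v$. It would then be a nonzero left kernel vector of a principal submatrix of $I-Q$, which is impossible. So after scaling, $y(g_z)=1$ at the root $z$ of some tree $T$.

Let $T^\circ$ be the set of $v\in V(T)$ such that $g_u\in D$ for every $u$ on the tree path from $z$ to $v$. By (8), $y(g_v)$ equals 1 on $T^\circ$ and 0 on the rest of $T$.

Let $(\eta_\tau)$ be any rational vector, indexed by the terminals of $T$, with $\sum_\tau\eta_\tau\ell_\tau=0$. Then $\alpha+\lambda\eta\in\mathcal A$ for all rational $\lambda$. The coefficient $\alpha_\tau$ occurs only in row $g_{p(\tau)}$ and column $b_\tau$. So (7) gives
$$\sum_\tau\eta_\tau\,y(g_{p(\tau)})\,\delta(b_\tau)=0.$$
The numbers $y(g_{p(\tau)})\delta(b_\tau)$ thus satisfy every linear relation among the forms $\ell_\tau$. Hence there is a vector $d\in\mathbb Q^r$ with
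$$y(g_{p(\tau)})\,\delta(b_\tau)=\ell_\tau(d)\qquad\text{for all terminals }\tau\text{ of }T.\tag{9}$$

Sum equation (2) over $v\in T^\circ$. A child $u\notin T^\circ$ of such a vertex has $\delta(g_u)=0$, so we obtain
$$\delta(g_z)=\sum_{\tau:\ p(\tau)\in T^\circ}\alpha_\tau\delta(b_\tau)=\sum_\tau\alpha_\tau\ell_\tau(d).$$
Since $g_z\in D$, the left-hand side is nonzero. So $d\ne0$.

Finally, let $\ell_\tau(d)\ne0$. By (9), $p(\tau)\in T^\circ$ and $\delta(b_\tau)=\ell_\tau(d)$. By the definition of $T^\circ$, we have $\delta(g_v)\ne0$ at every proper ancestor $v$ of $\tau$. ∎
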